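\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{d_{TV}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Short proofs for identity testing under label mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne and Wimmer showed that $\Theta(\log^2 n)$ samples are necessary and sufficient to test identity to a distribution on $n$ elements, when the input is promised to be a relabeling of that distribution. We give a short, elementary proof of their theorem. The tester computes one sample mean, and the hard instance uses one kind of swap. For distances $\eps\ge n^{-1/10}$ bounded away from $1$, the same proof gives the tight bound $\Theta(\log^2 n/\eps^4)$. We also derive their nearly linear lower bound for tolerant testing, with a better exponent, from the cyclic shifts of a cosine.
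\end{abstract}

\section{Introduction}

Suppose you know exactly how often a machine emits each of its $n$ status codes. After a software update the machine behaves as before, but some of the codes may have been renamed. For how long must you watch it to find out whether your table of frequencies is still usable?

This is \emph{identity testing under promise of permutation}, introduced by Canonne and Wimmer~\cite{CW21}. A tester knows a reference distribution $\q$ on $[n]=\{1,\dots,n\}$ and parameters $0\le\eps'<\eps\le 1$. It receives independent samples from $\p=\q\circ\pi$, where $\pi$ is an unknown permutation. With probability at least $2/3$, it has to
\begin{itemize}
\item answer \textsf{yes} when $\TV(\p,\q)\le\eps'$;
\item answer \textsf{no} when $\TV(\p,\q)>\eps$.
\end{itemize}
We speak of \emph{testing} if $\eps'=0$, and of \emph{tolerant testing} in general.

\subsection{Our results}

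Our goal is a simpler proof of the main theorem of~\cite{CW21}.

\begin{theorem}[Theorems~\ref{thm:ub} and~\ref{thm:lb}, informal]\label{thm:main}
At constant distance, testing under promise of permutation takes $\Theta(\log^2 n)$ samples. More precisely, $O(\log^2 n/\eps^4)$ samples suffice, and $\Omega(\log^2 n/\eps^2)$ are needed when $\eps=\tilde\Omega(n^{-1/4})$.
\end{theorem}

The original upper bound groups the domain into buckets, treats the light elements separately, shows by a combinatorial argument that some suffix of the buckets changes mass, and detects this change with the Dvoretzky--Kiefer--Wolfowitz inequality. We need none of these steps. Our tester averages $\log(1+n\q(X))$ over the samples $X$, and it works because relabeling preserves entropy.

The original lower bound passes mass down a chain of buckets. It uses three kinds of swaps, whose sizes are tuned separately and must be integers, and then a further construction for small $\eps$. We keep the chain, but choose the numbers of swapped elements first and the probabilities afterwards. One kind of swap then serves for every bucket and every $\eps$, with no divisibility conditions. As a by-product, the lower bound rises to the optimal $\Omega(\log^2 n/\eps^4)$ for $\eps\ge n^{-1/10}$.

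Canonne and Wimmer also showed that tolerance makes the problem exponentially harder. This too has a short proof.

\begin{theorem}[Theorem~\ref{thm:tol}, informal]
Tolerant testing under promise of permutation, with a gap $\delta$ between the two thresholds, takes $\Omega(n^{1-3\sqrt\delta})$ samples. This is $n^{1-o(1)}$ whenever $\delta=o(1)$.
\end{theorem}

The bound in~\cite{CW21} is $\Omega(\delta^2n^{1-O(1/\log(1/\delta))})$, and it relies on a moment-matching construction of Valiant and Valiant~\cite{VV11}. Our instance is explicit. We do not revisit the remaining result of~\cite{CW21}, on multiplicative approximation of the distance.

\subsection{Previous work}

Without the promise, and for constant distance parameters, identity testing takes $\Theta(\sqrt n)$ samples~\cite{Pan08,VV17} and tolerant testing takes $\Theta(n/\log n)$~\cite{VV11}. With the promise, we know of no proofs of the theorems above other than those of~\cite{CW21}. We borrow two ideas from that paper. The first is the chain of buckets with two heavy ends. The second, which is used there for tolerant testing, is to repeat a small instance in independently randomized blocks and apply the birthday bound.

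The principle behind our tester is known in the verification of quantum sampling experiments. Bouland, Fefferman, Nirkhe, and Vazirani~\cite{BFNV19} observed that, by Pinsker's inequality, cross-entropy certifies closeness in total variation if the sampled distribution has at least the entropy of the target; see also~\cite{KR21}. Related decompositions are used in entropy testing~\cite{CY24,CPSY26}, and mixing with the uniform distribution is a standard way to remove small probabilities (see, e.g.,~\cite{CPSY26}). What we add is that the permutation promise supplies the entropy hypothesis exactly, and still does so after mixing.

Finally, matching moments with equally spaced values of a cosine, that is, with Chebyshev nodes, is an established technique; see, e.g.,~\cite{KV17,CKZ23}. Moments of randomly shifted signals likewise underlie lower bounds for multi-reference alignment~\cite{BRW17}. Shifts suit our problem because they satisfy the promise automatically.

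\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} recalls some textbook inequalities and proves the birthday bound. Section~\ref{sec:testing} proves both halves of Theorem~\ref{thm:main}. Section~\ref{sec:tolerant}, which is not needed for that theorem, treats tolerant testing.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $\Pi_n(\q)$ is the set of all $\q\circ\pi$ with $\pi$ a permutation of $[n]$. We write
\[
\TV(\p,\q)=\frac12\sum_i|\p(i)-\q(i)|,\qquad
\KL(\p\|\q)=\sum_i\p(i)\log\frac{\p(i)}{\q(i)}.
\]
The divergence $\KL$ is additive over products. Pinsker's inequality and $\log x\le x-1$ give
\begin{equation}\label{eq:pinsker}
2\,\TV(\p,\q)^2\le\KL(\p\|\q)\le\sum_i\frac{(\p(i)-\q(i))^2}{\q(i)}.
\end{equation}
We use Chebyshev's inequality in the following form: an average of $m$ i.i.d.\ variables in $[0,M]$ deviates from its expectation by $\gamma$ or more with probability at most $M^2/(4m\gamma^2)$.

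Our hard instances are built on a small domain $[k]$ and then repeated. For $k\le n$, let $t=\lfloor n/k\rfloor$ and regard $[t]\times[k]$ as a subset of $[n]$ made of $t$ \emph{blocks}. Given a random distribution $\ba$ on $[k]$, draw independent copies $\ba_1,\dots,\ba_t$ and define the distribution $\ba^*$ on $[n]$ by
\[
\ba^*(c,x)=\ba_c(x)/t ,
\]
with no mass outside the blocks. Let $P_m(\ba)$ be the law of $m$ samples obtained by drawing $\ba^*$ once and then sampling from it. The notation also applies to a fixed distribution $\br$ on $[k]$. If $\ba$ always lies in $\Pi_k(\br)$, then
\begin{equation}\label{eq:blocks}
\ba^*\in\Pi_n(\br^*)\qquad\text{and}\qquad \TV(\ba^*,\br^*)=\frac1t\sum_{c=1}^t\TV(\ba_c,\br).
\end{equation}

\begin{lemma}[Birthday bound]\label{lem:birthday}
Let $d\ge2$. If $\E[\ba^{\otimes(d-1)}]=\E[\bb^{\otimes(d-1)}]$, then $\TV(P_m(\ba),P_m(\bb))\le\binom md/t^{d-1}$.
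\end{lemma}
\begin{proof}
Under both laws, the block indices of the samples are independent and uniform in $[t]$. Condition on them. Different blocks are then independent, and the samples in a block that is hit $j$ times have law $\E[\ba^{\otimes j}]$ or $\E[\bb^{\otimes j}]$, respectively. Taking marginals in the hypothesis shows that these agree for $j<d$. So the two conditional laws coincide unless some $d$ samples share a block, which has probability at most $\binom md/t^{d-1}$.
\end{proof}

\section{Testing}\label{sec:testing}

\subsection{Upper bound}

We start with the tester, which recovers~\cite[Theorem~3.1]{CW21}.

\begin{theorem}\label{thm:ub}
Let $\q$ be any distribution on $[n]$, and let $0<\eps\le1$. From $\lceil3\log^2(n+1)/\eps^4\rceil$ samples of $\p\in\Pi_n(\q)$, Algorithm~\ref{alg} tells $\p=\q$ from $\TV(\p,\q)>\eps$ with probability at least $2/3$.
\end{theorem}

\begin{algorithm}[ht]
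\caption{Testing with one sample mean}\label{alg}
\begin{algorithmic}[1]
\State Let $f(i)=\log(1+n\q(i))$ and $m=\lceil3\log^2(n+1)/\eps^4\rceil$.
\State Draw $X_1,\dots,X_m$ from $\p$, and compute $Z=\frac1m\sum_j f(X_j)$.
\State Answer \textsf{yes} if $Z\ge\E_\q[f]-\eps^2/2$, and \textsf{no} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $\tilde\p(i)=\frac12(\p(i)+\frac1n)$ and $\tilde\q(i)=\frac12(\q(i)+\frac1n)$. These two distributions are permutations of each other, so $\sum_i\tilde\q(i)\log\tilde\q(i)=\sum_i\tilde\p(i)\log\tilde\p(i)$. Since $f$ and $\log\tilde\q$ differ by a constant, \eqref{eq:pinsker} gives
\[
\E_\q[f]-\E_\p[f]
=2\sum_i(\tilde\q(i)-\tilde\p(i))\log\tilde\q(i)
=2\,\KL(\tilde\p\|\tilde\q)
\ge4\,\TV(\tilde\p,\tilde\q)^2=\TV(\p,\q)^2 .
\]
Thus $\E[Z]=\E_\q[f]$ if $\p=\q$, while $\E[Z]<\E_\q[f]-\eps^2$ if $\TV(\p,\q)>\eps$. An error therefore requires $|Z-\E[Z]|\ge\eps^2/2$. As $0\le f\le\log(n+1)$, Chebyshev's inequality bounds the probability of this by $\log^2(n+1)/(m\eps^4)\le1/3$.
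\end{proof}

\subsection{Lower bound}

Next we recover~\cite[Theorem~3.4]{CW21}. Its hypothesis $\eps=\tilde\Omega(n^{-1/4})$ stands for $\eps=\Omega(\log^2n/n^{1/4})$, and its proof treats $\eps\le1/9$. Some upper limit on $\eps$ is unavoidable, since at $\eps=1$ there is nothing to reject. We allow any constant below $1$.

\begin{theorem}\label{thm:lb}
Fix constants $c>0$ and $\eps_0<1$. For all large $n$ and all $c\log^2n/n^{1/4}\le\eps\le\eps_0$, there is a distribution $\q$ on $[n]$ for which telling $\p=\q$ from $\TV(\p,\q)>\eps$ with probability at least $2/3$, given $\p\in\Pi_n(\q)$, requires $\Omega(\log^2n/\eps^2)$ samples. If $\eps\ge n^{-1/10}$, it requires $\Omega(\log^2n/\eps^4)$ samples.
\end{theorem}

\begin{proof}
We build a chain of buckets in which each bucket hands one unit of weight to the next. Every transfer adds to the distance, but only the two ends of the chain change in total weight.

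Let $\eta=8\eps/(1-\eps)=\Theta(\eps)$, and for $j\ge0$ put
\[
s_j=\lceil(1+\eta)^j\rceil,\qquad w_j=\sum_{i>j}\frac1{s_i}.
\]
(The case to keep in mind is $\eta=1$, where $s_j=2^j$ and $w_j=2^{-j}$.) Since $(1+\eta)^j\le s_j<2(1+\eta)^j$ and $\sum_{i>j}(1+\eta)^{-i}=(1+\eta)^{-j}/\eta$, we have
\begin{equation}\label{eq:weights}
s_j(w_{j-1}-w_j)=1\quad(j\ge1),\qquad\qquad \frac1{2\eta}<s_jw_j<\frac2\eta\quad(j\ge0).
\end{equation}

Let $L\ge1$ be an integer, chosen at the end. Fill buckets $B_0,\dots,B_L$ as follows:
\begin{itemize}
\item for each $1\le j\le L$, create $s_j$ \emph{pairs} of new elements, with one member in $B_{j-1}$ and one in $B_j$;
\item for $j\in\{0,L\}$, add $Ls_j$ unpaired elements to $B_j$.
\end{itemize}
There are $k\le4Ls_L\le8Le^{\eta L}$ elements in all. Give each element of $B_j$ weight $w_j$, let $W$ be the total weight, and divide by $W$ to get a distribution $\br$ on $[k]$. Obtain $\br'$ from $\br$ by swapping the two members of every pair. Finally, let $\ba=\br'\circ\sigma$, where $\sigma$ is uniform among the permutations that map each bucket to itself, and let $\bar\ba=\E[\ba]$.

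\begin{claim}\label{claim:chain}
Every outcome of $\ba$ lies in $\Pi_k(\br)$ and has $\TV(\ba,\br)>\eps$. However, $\KL(\bar\ba\|\br)\le4\eta^2/L^2$.
\end{claim}
\begin{proof}
Membership in $\Pi_k(\br)$ holds by construction. By~\eqref{eq:weights}, the swaps between $B_{j-1}$ and $B_j$ move mass exactly $1/W$ from the former to the latter. The pairs are disjoint and $\br\circ\sigma=\br$, so $\TV(\ba,\br)=\TV(\br',\br)=L/W$. This exceeds $\eps$, because
\[
W=\sum_{j=1}^L(1+2s_jw_j)+Ls_0w_0+Ls_Lw_L<L\Bigl(1+\frac8\eta\Bigr)=\frac L\eps .
\]

Both $\bar\ba$ and $\br$ are constant on each bucket, and $\bar\ba(B_j)=\br'(B_j)$. An inner bucket gains $1/W$ and loses $1/W$, so only $B_0$ and $B_L$ change mass, each by $1/W$. Their unpaired elements give each of these two buckets weight at least $L/(2\eta)$; in particular, $W\ge L/\eta$. By~\eqref{eq:pinsker},
\[
\KL(\bar\ba\|\br)\le\sum_{j=0}^L\frac{(\br'(B_j)-\br(B_j))^2}{\br(B_j)}
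\le2\cdot\frac{1/W^2}{L/(2\eta W)}=\frac{4\eta}{LW}\le\frac{4\eta^2}{L^2}.\qedhere
\]
\end{proof}

Take $\q=\br^*$, with $t=\lfloor n/k\rfloor$ blocks. By~\eqref{eq:blocks} and Claim~\ref{claim:chain}, a tester must accept $\br^*$ and reject every outcome of $\ba^*$, each with probability at least $2/3$. If it uses $m$ samples, then
\[
\frac13\le\TV(P_m(\ba),P_m(\bar\ba))+\TV(P_m(\bar\ba),P_m(\br))
\le\frac{m^2}{2t}+\sqrt{\frac m2\,\KL(\bar\ba\|\br)} .
\]
The first term is bounded by Lemma~\ref{lem:birthday} with $d=2$, and the second by Pinsker's inequality for two product distributions. One of the two terms is at least $1/6$, so by Claim~\ref{claim:chain},
\begin{equation}\label{eq:min}
m\ge\min\Bigl\{\sqrt{t/3},\ \frac{L^2}{72\eta^2}\Bigr\}.
\end{equation}
It remains to choose $L$. Both choices below give $k\le n$ for large $n$.
\begin{itemize}
\item If $\eps\ge n^{-1/10}$, take $L=\lceil(\log n)/(20\eta)\rceil$. Then $k=O(n^{3/20}\log n)$ and $\sqrt t=\Omega(n^{17/40}/\sqrt{\log n})$, whereas $\log^2n/\eps^4\le n^{16/40}\log^2n$. So both terms in~\eqref{eq:min} are $\Omega(\log^2n/\eps^4)$.
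\item Otherwise, take $L=\lceil\log n\rceil$. Then $k=O(\log n)$ and $\sqrt t=\Omega(\sqrt{n/\log n})$, whereas $\log^2n/\eps^2=O(\sqrt n/\log^2n)$. So both terms in~\eqref{eq:min} are $\Omega(\log^2n/\eps^2)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[On small distances]
The arXiv version of~\cite{CW21} reaches small $\eps$ by mixing a constant-distance instance with the uniform distribution. The first bucket then has mass $\Theta(\eps)$ and loses $\Theta(\eps/\log n)$, a change that $O(\log^2n/\eps)$ samples detect. Those instances therefore do not give the stated factor $1/\eps^2$. Shrinking the ratio between consecutive weights, as we do, keeps both ends heavy and establishes the bound.
\end{remark}

\section{Tolerant testing}\label{sec:tolerant}

We now ask the tester to tell $\TV(\p,\q)\le\eps$ from $\TV(\p,\q)>\eps+\delta$.

\subsection{Upper bound}

Here there is nothing to simplify. As noted in~\cite{CW21}, for $\delta=\Omega(1/\sqrt{\log n})$ the estimator of~\cite{VV11} solves the problem with $O(n/(\delta^2\log n))$ samples, without using the promise.

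\subsection{Lower bound}

The following theorem strengthens~\cite[Theorem~4.2]{CW21}. Together with Theorem~\ref{thm:ub}, it gives the exponential gap between testing and tolerant testing.

\begin{theorem}\label{thm:tol}
For all large $n$ and all $0<\delta\le1/8$, there are a distribution $\q$ on $[n]$ and an $\eps\in(0,1)$ for which telling $\TV(\p,\q)\le\eps$ from $\TV(\p,\q)>\eps+\delta$ with probability at least $2/3$, given $\p\in\Pi_n(\q)$, requires $\Omega(n^{1-3\sqrt\delta})$ samples.
\end{theorem}

\begin{proof}
Let $d=\min\{\lfloor1/\sqrt{2\delta}\rfloor,\lfloor\log n\rfloor\}\ge2$ and $\theta=\pi/(2d)$. On the cyclic group $\mathbb Z_{2d}$, consider the distribution $\br$ and its shifts
\[
\br(x)=\frac{1+\cos2\theta x}{2d},\qquad \br_z(x)=\br(x+z).
\]
Let $\ba$ be $\br_z$ for a uniform even $z\in\mathbb Z_{2d}$, and let $\bb$ be $\br_z$ for a uniform odd $z$. We show that they have the same moments, but different average distances to $\br$.

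\begin{claim}\label{claim:moments}
$\E[\ba^{\otimes(d-1)}]=\E[\bb^{\otimes(d-1)}]$.
\end{claim}
\begin{proof}
Let $\omega=e^{2\mathrm i\theta}$. For fixed $x_1,\dots,x_{d-1}$, the product $\prod_\ell\br_z(x_\ell)$ has the form $\sum_{|h|<d}c_h\omega^{hz}$. Since $\omega^2$ is a primitive $d$th root of unity, each term with $h\ne0$ averages to zero over the even $z$, and also over the odd $z$. Both averages thus equal $c_0$.
\end{proof}

\begin{claim}\label{claim:gap}
$\E[\TV(\bb,\br)]-\E[\TV(\ba,\br)]=1/d^2$.
\end{claim}
\begin{proof}
Let $S_0$ and $S_1$ be the sums of $|\sin\theta y|$ over the even and the odd $y\in\mathbb Z_{2d}$. Telescoping $2\sin\theta\sin\theta y=\cos\theta(y-1)-\cos\theta(y+1)$ gives $S_0=\cos\theta/\sin\theta$ and $S_1=1/\sin\theta$. If $z$ has parity $b$, then $2x+z$ runs twice through the residues of parity $b$ as $x$ runs through $\mathbb Z_{2d}$. Hence
\[
\TV(\br_z,\br)=\frac1{2d}\sum_{x}|\sin\theta z|\,|\sin\theta(2x+z)|=\frac{S_b}{d}\,|\sin\theta z| .
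\]
The average of this over the $d$ values of $z$ of parity $b$ is $S_b^2/d^2$, and $S_1^2-S_0^2=1$.
\end{proof}

Take $\q=\br^*$, with $t=\lfloor n/(2d)\rfloor$ blocks, and $\eps=\E[\TV(\ba,\br)]+1/(4d^2)$. By~\eqref{eq:blocks}, both $\ba^*$ and $\bb^*$ satisfy the promise, and their distances to $\q$ are averages of $t$ i.i.d.\ variables in $[0,1]$. Each distance deviates from its mean by $1/(4d^2)$ or more with probability at most $4d^4/t$, which is below $1/12$ for large $n$. Since $\delta\le1/(2d^2)$, Claim~\ref{claim:gap} shows that each of the events $\TV(\ba^*,\q)\le\eps$ and $\TV(\bb^*,\q)>\eps+\delta$ has probability at least $11/12$.

A tester that uses $m$ samples therefore accepts with probability at least $7/12$ under $P_m(\ba)$, and at most $5/12$ under $P_m(\bb)$. By Claim~\ref{claim:moments} and Lemma~\ref{lem:birthday},
\[
\frac16\le\binom md\frac1{t^{d-1}}\le t\Bigl(\frac{em}{dt}\Bigr)^d,
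\qquad\text{so}\qquad
m\ge\frac{dt}{e}\,(6t)^{-1/d}=\Omega(n^{1-1/d}).
\]
If $d=\lfloor\log n\rfloor$, this is $\Omega(n)$. Otherwise $1/d\le2\sqrt{2\delta}\le3\sqrt\delta$, and the theorem follows.
\end{proof}

\end{document}
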